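# Performance Bounds for LASSO under Multiplicative Noise: A Short Proof via Column Sums of the Pooling Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** In pooled RT-PCR testing, the viral loads of $p$ samples are estimated from $n<p$ pools whose readings carry multiplicative noise. Das, Ninan, Bhaskar and Rajwade gave data-dependent weights and error bounds for the LASSO and the weighted LASSO in this setting. The hardest step of their proof is imported from work on Poisson noise. It is a concentration bound for a residual that is quadratic in the random pooling matrix. We show that this residual is bounded deterministically by the column sums of the matrix, which the proof must control in any case. Their results then follow from Bernstein's inequality for a binomial variable and the Gaussian tail bound. Under the same assumptions, the constant in the weights drops from $126$ to $5$, and the failure probability drops from $O(1/p)$ to $4/p^2$.

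## 1. Introduction

When a disease is rare, most individual RT-PCR tests are spent on healthy people. Pooling reduces this expense by testing mixtures of samples. Since RT-PCR is quantitative, the readings are noisy linear measurements of a sparse vector of viral loads, which can be estimated by the LASSO [3]. The noise grows with the signal, so the amount of regularization has to be chosen from the data.

Hunt et al. [2] showed how to make this choice for Poisson noise. They recenter the sensing matrix, and split the gradient of the loss into a noise term and a residual caused by the recentering. Das et al. [1] carried this method over to RT-PCR. Their main result consists of three propositions: a weight for the LASSO, weights for the weighted LASSO (WLASSO), and error bounds for both.

The proof in [1] takes both the error bounds and the estimate of the residual from [2]. The residual is the difficult part. It is a combination of degenerate U-statistics of order two, one for each pair of columns. As we recall it, [2, Appendix C] treats these with an exponential inequality of the kind proved in [5]. Later work of Abdalla and Kur [4] reuses the weight of [2] with its constant, and we know of no other proof of the estimate.

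In this paper we prove all three propositions without using any result of [1] or [2]. The proof differs from the earlier one in two ways.

(*i*) The concentration bound for the residual is removed, and no other probabilistic tool takes its place. The residual is built from column sums and inner products of centered columns. The length of a centered binary column is determined by its sum, so Cauchy–Schwarz bounds the inner products by the column sums too (Lemma S1).

(*ii*) The separate combinatorial lemma that [1] uses for the unweighted LASSO becomes one triangle inequality.

The remaining ideas are not ours. The recentering and the splitting of the gradient come from [2]. The weights, the comparison of true and observed pool loads, and the estimate of the total load come from [1], which builds on [2]. The error bounds follow from the standard basic-inequality argument [6], used with weights in [2]. We write all of these steps out.

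## 2. Theory

### 2.1. Problem Formulation

Fix a vector $x^*\in[0,\infty)^p$ of viral loads. Let $A=(a_{lk})\in\{0,1\}^{n\times p}$ be the pooling matrix, and let $\mu:=Ax^*$ be the vector of pool loads. The model of [3] multiplies $\mu_l$ by $(1+q_a)^{w_l}$, where $q_a$ is the amplification factor and $w_l\sim\mathcal N(0,\sigma^2)$. The results of [1] concern the linearization of this model, which is taken as exact both there and here:
$$
y_l=\mu_l(1+\kappa\eta_l),\qquad \kappa:=\sigma\ln(1+q_a). \tag{1}
$$
The $\eta_l$ are standard Gaussian variables, independent of each other and of $A$.

We write $B_k$ for the $k$th column of a matrix $B$, $\mathbf 1$ for an all-ones vector, and $\odot$ for the entrywise product. The vector $z_S$ agrees with $z$ on $S$ and vanishes elsewhere.

### 2.2. Estimation Methods

Let $q\in(0,1)$ be the probability that a given sample enters a given pool, and put $v:=q(1-q)$. The recentered data are
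$$
Z:=A-q\mathbf 1\mathbf 1^T,\qquad
\tilde A:=\frac{Z}{\sqrt{nv}},\qquad
\tilde y:=\frac{ny-(\mathbf 1^Ty)\mathbf 1}{(n-1)\sqrt{nv}}.
$$
Given $\gamma>2$ and positive weights $\beta_k$, a WLASSO estimate is any
$$
\hat x^{WL}\in\operatorname*{argmin}_{x\in\mathbb R^p}\ \|\tilde y-\tilde Ax\|_2^2+\gamma\sum_{k=1}^p\beta_k|x_k|. \tag{2}
$$
A LASSO estimate $\hat x^L$ is the special case in which every $\beta_k$ equals one number $\beta$. The weights are required to dominate the vector $\xi:=\tilde A^T(\tilde y-\tilde Ax^*)$:
$$
\text{Condition }\mathscr C1:\qquad |\xi_k|\le\beta_k\quad\text{for }k=1,\dots,p.
$$
In [1] this condition is first displayed before the recentering is introduced. The form above is the one proved and used there.

### 2.3. Assumptions and Data-Dependent Weights

Put $m:=\max(q,1-q)$ and $\theta:=3\ln p$, and define the constants
$$
g:=-\ln\!\big(1-(1-e^{-\theta})^{1/n}\big),\qquad
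\tau:=\frac{\kappa\sqrt{2\theta}}{1-\kappa\sqrt{2g}},
$$
$$
C:=\sqrt{2nv\theta}+\frac{m\theta}{3},\qquad
\Delta:=\frac{\theta}{n}+\frac{m^2\theta^2}{n^2v}.
$$
The weights depend on the data through
$$
R_{lk}:=\frac{na_{lk}-\sum_{i}a_{ik}}{n(n-1)v},\qquad
W:=\max_{k,j}\sum_{l}R_{lk}^2\,a_{lj},\qquad
\hat\Lambda:=\frac{\mathbf 1^Ty+\tau\|y\|_2}{nq-C}.
$$

**Proposition 1 (Weight for LASSO).** *Suppose that:*

- *A1. $nq\ge 12m\ln p$, that is, $nq\ge4m\theta$;*
- *A2. $p\ge2$;*
- *A3. $\kappa\sqrt{2g}<1$;*
- *A4. the entries of $A$ are independent Bernoulli$(q)$ variables.*

*Let $c\ge5$. With probability at least $1-4/p^2$, we have $\|x^*\|_1\le\hat\Lambda$, and Condition $\mathscr C1$ holds for the common weight*
$$
\beta:=\kappa\hat\Lambda\sqrt{2\theta W}+c\,\Delta\hat\Lambda .
$$

**Proposition 2 (Weights for WLASSO).** *Under the same hypotheses and on the same event, Condition $\mathscr C1$ holds for*
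$$
\beta_k:=\tau\|R_k\odot y\|_2+c\,\Delta\hat\Lambda .
$$

**Comments on Propositions 1 and 2:**

1. The assumptions and weights are those of [1, Propositions 1 and 2] in shorter notation. There the probability is $1-c'/p$, and $c=126$ is shown to suffice for $n\ge20$. Both claims are contained in the statements above.
2. If $x^*\ne0$, then $\hat\Lambda>0$ on this event. Hence the weights are positive, as (2) requires.

### 2.4. Performance Bounds

For $\kappa_1,\kappa_2>0$, the restricted eigenvalue condition REC$(\kappa_1,\kappa_2)$ asks that
$$
\|\tilde Ax\|_2\ge\kappa_2\|x\|_2-\kappa_1\|x\|_1\qquad\text{for all }x\in\mathbb R^p .
$$
Write $\rho_\gamma:=\gamma(\gamma+2)/(\gamma-2)$, $\beta_{\min}:=\min_k\beta_k$ and $\|\beta_S\|_2^2:=\sum_{k\in S}\beta_k^2$.

**Proposition 3 (Performance Bounds for LASSO and WLASSO).** *Suppose that:*

- *B1. $\gamma>2$;*
- *B2. the weights satisfy Condition $\mathscr C1$;*
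- *B3. $\tilde A$ satisfies* REC$(\kappa_1,\kappa_2)$.

*Let $\varepsilon>0$, let $S$ contain the support of $x^*$, and put $s:=|S|$. Then*
$$
\|\beta_S\|_2\le\beta_{\min}\frac{\kappa_2-\varepsilon}{\kappa_1\rho_\gamma}
\quad\Longrightarrow\quad
\|\hat x^{WL}-x^*\|_2\le\frac{\rho_\gamma}{\varepsilon^2}\|\beta_S\|_2 ,
$$
$$
\sqrt s\le\frac{\kappa_2-\varepsilon}{\kappa_1\rho_\gamma}
\quad\Longrightarrow\quad
\|\hat x^{L}-x^*\|_2\le\frac{\rho_\gamma}{\varepsilon^2}\,\beta\sqrt s .
$$

**Comments on Proposition 3:**

1. This is [1, Proposition 3], with its universal constant equal to $1$.
2. The requirement that $S$ contain the support is implicit in [1], which treats exactly sparse signals. It cannot be dropped. For $\varepsilon\le\kappa_2$, the choice $S=\emptyset$ would make $x^*$ a minimizer of (2). This would force $2|\xi_k|=\gamma\beta_k$ wherever $x_k^*\neq0$, contrary to B1 and B2.
3. As in [1], B3 is a hypothesis, so the three propositions do not depend on verifying it. Das et al. quote from [2] that it holds with high probability. For completeness, Lemma S2 proves this as well. Thus, under A1–A4 and for $x^*\ne0$, both B2 and B3 hold with probability at least $1-4/p^2-e^{-nv^2/32}$, where $\kappa_1=\frac8v\sqrt{\ln p/n}$ and $\kappa_2=\frac14$.

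All proofs are in the Supplemental Material below.

## 3. Conclusion

The weights of Das et al. are valid for an elementary reason. Their proof needs only one property of the binary pooling matrix: every sample enters between $nq-C$ and $nq+C$ pools. No concentration bound involving pairs of columns is required. Lemma S1 makes no assumption on the noise, so it applies equally to the residual in the Poisson setting of [2]. As in [1], the lognormal model without linearization is not treated here.

## Supplemental Material

### S1. Preliminaries

Propositions 1–3 use two outside facts.

**Gaussian tail.** If $N$ is standard Gaussian and $t\ge0$, then $\mathbb P(|N|>\sqrt{2t})\le e^{-t}$.

**Bernstein's inequality** [7, Theorem 2.10]. Let $X_1,\dots,X_n$ be independent and centered, with $|X_l|\le b$ and total variance $V$. For $t>0$,
$$
\mathbb P\Big(\Big|\sum_l X_l\Big|>\sqrt{2Vt}+\frac{bt}{3}\Big)\le2e^{-t}.
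$$

### S2. Proof of Proposition 1 and Proposition 2

#### S2.1. Bounding the residual

Let $u:=Z^T\mathbf 1$, so that $u_k=\sum_l a_{lk}-nq$ is the $k$th centered column sum.

**Lemma S1.** *For every binary matrix $A$ with $n\ge2$ rows and every $y\in\mathbb R^n$,*
$$
\big\|\xi-R^T(y-\mu)\big\|_\infty\le\frac{nv+\|u\|_\infty+\|u\|_\infty^2}{n(n-1)v}\,\|x^*\|_1 .
$$

*Proof.* By definition, $R=(nZ-\mathbf 1u^T)/(n(n-1)v)$. Hence $\tilde A^T\tilde y=R^Ty$. Also $R^T\mathbf 1=0$, so $R^TA=R^TZ$. Therefore
$$
\xi-R^T(y-\mu)=(R^TZ-\tilde A^T\tilde A)x^*=\frac{(Z^TZ-uu^T)\,x^*}{n(n-1)v}.
$$
For $a\in\{0,1\}$ we have $(a-q)^2=v+(1-2q)(a-q)$. Summing down a column gives
$$
\|Z_k\|_2^2=nv+(1-2q)u_k\le nv+\|u\|_\infty .
$$
By Cauchy–Schwarz, every entry of $Z^TZ$ is at most $nv+\|u\|_\infty$ in absolute value. Every entry of $uu^T$ is at most $\|u\|_\infty^2$ in absolute value. ∎

#### S2.2. Concentration bounds

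Consider the following three events.

- $E_1$: $\|u\|_\infty\le C$. By Bernstein's inequality with $V=nv$ and $b=m$, this fails with probability at most $2pe^{-\theta}$.
- $E_2$: $|r^T(y-\mu)|\le\kappa\sqrt{2\theta}\,\|r\odot\mu\|_2$ for each $r\in\{\mathbf 1,R_1,\dots,R_p\}$. Given $A$, the variable $r^T(y-\mu)$ is centered Gaussian with standard deviation $\kappa\|r\odot\mu\|_2$. So this fails with probability at most $(p+1)e^{-\theta}$.
- $E_3$: $\max_l|\eta_l|\le\sqrt{2g}$. By independence, this fails with probability at most $1-(1-e^{-g})^n=e^{-\theta}$.

The total failure probability is at most $(3p+2)/p^3\le4/p^2$. From now on we assume that all three events occur.

#### S2.3. Estimating $\|x^*\|_1$

By (1), $E_3$ and A3, we have $0\le\mu_l\le y_l/(1-\kappa\sqrt{2g})$ for all $l$. Thus $E_2$ gives
$$
|r^T(y-\mu)|\le\tau\|r\odot y\|_2\qquad\text{for } r\in\{\mathbf 1,R_1,\dots,R_p\}. \tag{3}
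$$
Since $x^*\ge0$, the event $E_1$ and (3) with $r=\mathbf 1$ give
$$
(nq-C)\|x^*\|_1\le\sum_k(nq+u_k)x_k^*=\mathbf 1^T\mu\le\mathbf 1^Ty+\tau\|y\|_2 .
$$
By A1 and $v\le qm$, we have $C\le(1/\sqrt2+1/12)\,nq<nq$. Dividing by $nq-C$ yields $\|x^*\|_1\le\hat\Lambda$.

#### S2.4. Verifying the weights

Put $Q:=nv\theta+m^2\theta^2=n^2v\Delta$. Since $\theta>2$ and $m\ge\frac12$, we have $nv\le Q/2$ and $Q\ge1$. Cauchy–Schwarz gives $C\le\sqrt{(2+1/9)Q}\le\frac32\sqrt Q$. Also, A1 gives $n\ge4\theta>8$. Hence
$$
\frac{nv+C+C^2}{n(n-1)v}\le\Big(\frac12+\frac32+\frac94\Big)\cdot\frac98\cdot\frac{Q}{n^2v}\le5\Delta .
$$
Lemma S1 and $E_1$ now show that, for every $k$,
$$
|\xi_k|\le|R_k^T(y-\mu)|+5\Delta\hat\Lambda . \tag{4}
$$
Substituting (3) into (4) proves Proposition 2.

For Proposition 1, apply the triangle inequality to $\mu=\sum_jx_j^*A_j$ and use $a_{lj}^2=a_{lj}$:
$$
\|R_k\odot\mu\|_2\le\sum_jx_j^*\,\|R_k\odot A_j\|_2\le\sqrt W\,\hat\Lambda .
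$$
By $E_2$, the first term in (4) is then at most $\kappa\hat\Lambda\sqrt{2\theta W}$. ∎

### S3. Proof of Proposition 3

Let $h:=\hat x^{WL}-x^*$ and $D:=\operatorname{diag}(\beta_1,\dots,\beta_p)$. Compare the objective (2) at $\hat x^{WL}$ and at $x^*$. Using B2 and $x^*_{S^c}=0$, we get
$$
\begin{aligned}
\|\tilde Ah\|_2^2&\le2\xi^Th+\gamma\big(\|Dx^*\|_1-\|D(x^*+h)\|_1\big)\\
&\le(\gamma+2)\|Dh_S\|_1-(\gamma-2)\|Dh_{S^c}\|_1 .
\end{aligned}
$$
It follows that $\|\tilde Ah\|_2^2\le(\gamma+2)\|Dh_S\|_1$ and $\|Dh\|_1\le\frac{2\gamma}{\gamma-2}\|Dh_S\|_1$. Both coefficients are at most $\rho_\gamma$, and $\|Dh_S\|_1\le\|\beta_S\|_2\|h\|_2$. Therefore
$$
\|\tilde Ah\|_2^2\le\rho_\gamma\|\beta_S\|_2\|h\|_2,\qquad
\beta_{\min}\|h\|_1\le\rho_\gamma\|\beta_S\|_2\|h\|_2 .
$$
The second inequality and the hypothesis on $S$ give $\kappa_1\|h\|_1\le(\kappa_2-\varepsilon)\|h\|_2$. By B3, $\|\tilde Ah\|_2\ge\varepsilon\|h\|_2$. The first inequality then gives $\varepsilon^2\|h\|_2\le\rho_\gamma\|\beta_S\|_2$. Taking all weights equal to $\beta$ gives the LASSO bound. ∎

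This completes the proof of the main result of [1].

### S4. Additional Result: Checking Assumption B3

This section is not used above. It follows the standard truncation method for lower bounds on random quadratic forms [8, Section 14.2].

**Lemma S2.** *Under A2 and A4, with probability at least $1-e^{-nv^2/32}$, the matrix $\tilde A$ satisfies* REC$(\kappa_1,\frac14)$ *with $\kappa_1=\frac8v\sqrt{\ln p/n}$.*

We use two textbook facts about independent random vectors $X_1,\dots,X_n$ in $\mathbb R^p$.

(a) Suppose that $\|X_l\|_\infty\le b$, that $K$ lies in the $\ell_1$ ball of radius $r$, and that $\phi$ is $L$-Lipschitz with $\phi(0)=0$. Define
$$
F:=\sup_{x\in K}\frac1n\sum_l\big(\mathbb E\phi(X_l^Tx)-\phi(X_l^Tx)\big).
$$
With independent uniform signs $\epsilon_l$, symmetrization, contraction and the sub-Gaussian maximal inequality [7, Lemma 11.4, Theorem 11.6, Section 2.5] give
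$$
\mathbb EF\le2Lr\,\mathbb E\Big\|\frac1n\sum_l\epsilon_lX_l\Big\|_\infty\le2Lrb\sqrt{\frac{2\ln(2p)}n}.
$$

(b) If changing one $X_l$ changes $F$ by at most $d$, then $\mathbb P(F>\mathbb EF+t)\le e^{-2t^2/(nd^2)}$ for $t>0$ [7, Theorem 6.2].

*Proof of Lemma S2.* The condition is homogeneous, and it is trivial where its right side is negative. So it suffices to prove $\|\tilde Ax\|_2\ge\frac14$ on
$$
K:=\{x:\ \|x\|_2=1,\ \|x\|_1\le1/(4\kappa_1)\},
$$
which we may assume is nonempty.

Let $X_l^T$ be the rows of $Z/\sqrt v$. Their entries are independent and centered, have variance $1$, and are bounded by $v^{-1/2}$. For $x\in K$ this gives $\mathbb E(X_l^Tx)^2=1$ and $\mathbb E(X_l^Tx)^4\le3+1/v\le2/v$.

The function $\phi(t):=\min(t^2,2/v)$ is $\sqrt{8/v}$-Lipschitz and satisfies $\phi(t)\ge t^2-vt^4/8$. Hence $\mathbb E\phi(X_l^Tx)\ge\frac34$ on $K$. By (a) and $\ln(2p)\le2\ln p$, we have $\mathbb EF\le\sqrt2/4<\frac38$. By (b) with $d=2/(nv)$ and $t=\frac14$, we have $F\le\frac58$ with the stated probability. In that case every $x\in K$ satisfies
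$$
\|\tilde Ax\|_2^2\ge\frac1n\sum_l\phi(X_l^Tx)\ge\frac34-\frac58>\frac1{16}.\qquad∎
$$

The exponent has to depend on $q$. Indeed, $A_1=0$ with probability $(1-q)^n$, and then $\|\tilde A_1\|_2=\sqrt{q/(1-q)}$. For $q<1/17$, this violates the condition once $n/\ln p$ is large.
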